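\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Ai}{{\rm Ai}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}

\title{\bf Worst-case efficiency of R-estimators in GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Mukherjee introduced R-estimators of the GARCH parameters that are designed to need only
$2+\delta$ error moments. Their simulations suggested a Chernoff--Savage property, namely that the
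van der Waerden score never loses efficiency against the Gaussian quasi-maximum likelihood
estimator. We show that this is false, and we find the exact worst case of their asymptotic relative
efficiency formula for the scale-free parameters. Over all centred error laws with a continuous
density and a finite fourth moment, symmetric or not, the infimum is $1/4$ for both the van der
Waerden and the Wilcoxon score. No fixed bounded monotone score has a larger infimum. Among fixed
monotone scores whose estimating function has finite variance whenever the errors have $2+\delta$
moments, the best guarantee is $\{1+3^{1/3}\zeta^2\delta^{2/3}+o(\delta^{2/3})\}/4$ as
$\delta\to0$, where $-\zeta$ is the largest zero of the derivative of the Airy function. We give
explicit scores and explicit error laws that attain this expansion.
\end{abstract}

\noindent{\it Keywords:} R-estimation, Asymptotic relative efficiency, Chernoff--Savage property,
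Least favourable distribution.

\noindent{\it JEL classification:} C13, C14, C22.

\section{Introduction}

\subsection{Efficiency of estimation based on ranks}

Let $X_1,\dots,X_n$ be a stretch of a stationary GARCH$(p,q)$ process,
\[
X_t=\sigma_t\ep_t,\qquad
\sigma_t^2=\omega_0+\sum_{i=1}^p\alpha_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}\sigma_{t-j}^2 .
\]
The coefficients are positive, and the errors $\ep_t$ are i.i.d.\ with distribution function $F$,
mean zero and variance one.

Liu and Mukherjee (2019), LM in what follows, estimate this model from an equation in which each
residual is multiplied by a score $\vp$ of its rank. They argue that the method needs few moments,
copes well with asymmetric errors and is highly efficient. They compute the asymptotic relative
efficiency (ARE) with respect to the Gaussian quasi-maximum likelihood estimator (QMLE) only for the
sign score. For the van der Waerden (vdW) score, their simulations show no loss against the QMLE,
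and in their Section~2.6 they attribute this to the Chernoff--Savage phenomenon. We ask how much
efficiency these estimators guarantee, and whether another score could guarantee more.

For location the answers are classical. The Wilcoxon score guarantees $0.864$ (Hodges and Lehmann,
1956) and the vdW score guarantees $1$ (Chernoff and Savage, 1958). Paindaveine (2006) extended the
second result to the shape of an elliptical law. For scale, the normal scores test has no positive
guarantee (Raghavachari, 1965); see also Hallin and Paindaveine (2008). That negative result
concerns a function of the ranks alone and does not apply to the LM statistic, which also uses the
sizes of the residuals.

The closest positive result is due to Bickel and Lehmann (1976). For symmetric laws, the efficiency
of the mean deviation relative to the standard deviation has infimum $1/4$, which is approached by
laws that put most of their mass near zero. This settles the sign score under symmetry, where the
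ranks play no role. It does not extend to asymmetric errors, since the guarantee of the sign score
then falls to zero (Section~\ref{sec.ex}). For other scores the efficiency involves the error
density as well as moments, and we know of no earlier bound.

We obtain three results. First, the Wilcoxon and vdW scores guarantee exactly $1/4$, with no
symmetry assumption. Second, no score in the class admitted by LM guarantees more. Third, we find
the leading term, with its constant, of what unbounded scores can add while keeping a finite
variance under $2+\delta$ moments, as $\delta\to0$. All three concern the scale-free parameters
$\alpha_{0i}/\omega_0$ and $\beta_{0j}$, and monotone scores fixed in advance. Procedures that adapt
to the error law, such as those of Drost and Klaassen (1997) and Fan et al.\ (2014), are not subject
to our upper bounds.

\subsection{A motivating example}

Take the contaminated normal law $F_{\nu,c}=(1-2\nu)N(0,c^2)+2\nu N(0,1)$, $0<\nu<1/2$, rescaled to
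unit variance. Write $e(\vp,F)$ for the ARE, $\Phi$ for the standard normal distribution function,
and $z_\nu=\Phi^{-1}(1-\nu)$. We show in Appendix~\ref{app.A} that the vdW score satisfies
\begin{equation}\label{tukey}
\limsup_{c\to0}e(\Phi^{-1},F_{\nu,c})\le\frac{3}{2\pi(1-2\nu)}\Big(1+\frac3{z_\nu^2}\Big)^2 .
\end{equation}
The right side is below $0.92$ when $2\nu=0.005$, and it tends to $3/(2\pi)<0.48$ as $\nu\to0$. So
the Chernoff--Savage property already fails for symmetric mixtures of two normal laws, under which
the vdW estimator can need twice as many observations as the QMLE.

\subsection{Outline of the paper}

Section~\ref{sec.main} introduces the efficiency functional and states the bounds.
Section~\ref{sec.ex} describes two related procedures that have no positive guarantee, and
Section~\ref{sec.con} concludes. The bounds are proved in Appendix~\ref{app.A}, and the supporting
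limit theory in Appendix~\ref{app.B}.

\section{Efficiency bounds for the class of R-estimators}\label{sec.main}

Notations: Dots denote derivatives, $x_+=\max(x,0)$, and $\phi$ is the standard normal density. A
generic error is $\ep$, with density $f$ and kurtosis $\kappa=\E\ep^4/(\E\ep^2)^2$. A \emph{score}
is a non-decreasing, non-constant, right-continuous function $\vp$ on $(0,1)$ with
$\int\vp^4<\infty$. The sign, Wilcoxon and vdW scores are ${\rm sign}(u-1/2)$, $2u-1$ and
$\Phi^{-1}(u)$. The theory of LM assumes that the score is bounded.

\subsection{The R-estimators and their asymptotic relative efficiency}

\noindent\textbf{Assumption (A1)}. $F$ has a continuous density, mean zero and a finite fourth
moment.\medskip

With $U=F(\ep)$ and $W=\vp(U)$, put
\[
A=\E(\ep W),\qquad B=\int_0^1\{F^{-1}(u)\}^2f(F^{-1}(u))\,d\vp(u),\qquad S=\E(\ep^2W^2).
\]
Since $\vp$ is monotone and non-constant, $0<A^2<S$. Define
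\begin{equation}\label{edef}
e(\vp,F)=\frac{(\kappa-1)(A+B)^2}{4(S-A^2)}\in(0,\infty].
\end{equation}
This is unchanged when $\ep$ or $\vp$ is multiplied by a positive constant. In the notation of LM,
$c_\vp=A^2$, $\rho(\vp)=B/A$ and $\sigma^2(\vp)=S/A^2-1$. Their ARE matrix (2.13), which has order
$1+p+q$, has $e(\vp,F)$ as an eigenvalue of multiplicity at least $p+q$.

We next explain what \eqref{edef} measures. For
$\bth=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$, let $v_t(\bth)$ be the stationary
solution of the variance recursion, and let $\hat v_t(\bth)$ be the same function with
$X_0,X_{-1},\dots$ set to zero. Let $\hat R_{nt}(\bth)$ be the rank of $X_t/\hat v_t^{1/2}(\bth)$
among the $n$ residuals. The central sequence and one-step estimator of LM are
\[
\hat{\bs R}_n(\bth)=n^{-1/2}\sum_{t=1}^n\frac{\dot{\hat{\bs v}}_t(\bth)}{\hat v_t(\bth)}
\Big\{1-\vp\Big(\frac{\hat R_{nt}(\bth)}{n+1}\Big)\frac{X_t}{\hat v_t^{1/2}(\bth)}\Big\},\qquad
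\hat\bth_{n\vp}=\bar\bth_n-n^{-1/2}\hat{\bs\Upsilon}_n^{-1}\hat{\bs R}_n(\bar\bth_n).
\]
The target $\bth_{0\vp}$ is $\bth_0$ with $\omega_0$ and the $\alpha_{0i}$ multiplied by $A^2$. The
preliminary estimator $\bar\bth_n$ is root-$n$ consistent for $\bth_{0\vp}$ and is rounded to a
lattice of mesh $n^{-1/2}$. The matrix $\hat{\bs\Upsilon}_n$ is consistent for
$\frac12(1+B/A)\bs J(\bth_{0\vp})$, where $\bs J=\E(\dot{\bs v}_t\dot{\bs v}_t'/v_t^2)$. As in
Andrews (2012), we consider
\[
\bxi(\bth)=(\alpha_1/\omega,\dots,\alpha_p/\omega,\beta_1,\dots,\beta_q)' .
\]
The final step of LM, which divides out an estimate of $c_\vp$, leaves $\bxi$ unchanged.\medskip

\noindent\textbf{Assumption (A2)}. The density $f$ is absolutely continuous and $x^2\dot f(x)$ is
bounded. Also, $T=F(1-F)$ is positive and $|x|f(x)\le CT(x)\{\log(1/T(x))\}^C$ for some $C$.\medskip

\noindent\textbf{Assumption (A3)}. The score is twice differentiable, with
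$|\dot\vp(u)|\le C\{u(1-u)\}^{-9/8}$ and $|\ddot\vp(u)|\le C\{u(1-u)\}^{-17/8}$.\medskip

\noindent\textbf{Assumption (A4)}. Both $\bth_0$ and $\bth_{0\vp}$ are interior to a compact set of
positive parameters with $\sum_j\beta_j<1$. The polynomials $\sum_i\alpha_{0i}x^i$ and
$1-\sum_j\beta_{0j}x^j$ have no common root.\medskip

Assumptions (A1) and (A2) cover the normal, contaminated normal, logistic and double exponential
laws, and Student laws with more than four degrees of freedom. Assumption (A3) covers the Wilcoxon
and vdW scores.

Let $\bs\Sigma=\dot\bxi\bs J^{-1}\dot\bxi'$, evaluated at $\bth_0$. The QMLE of $\bxi$ is
asymptotically normal with covariance $(\kappa-1)\bs\Sigma$ (Francq and Zako\"ian, 2004).

\begin{proposition}\label{prop}
Under Assumptions (A1)--(A4), $\sqrt n\{\bxi(\hat\bth_{n\vp})-\bxi(\bth_0)\}$ is asymptotically
normal with mean zero and covariance $(\kappa-1)\bs\Sigma/e(\vp,F)$.
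\end{proposition}

This agrees with the formula of LM. We include a proof because their theory excludes the vdW score.
The theorems below are statements about the functional \eqref{edef} and do not depend on the
proposition.

\subsection{The Wilcoxon and van der Waerden scores}

The \emph{guarantee} of a score is $\underline e(\vp)=\inf e(\vp,F)$, the infimum being over all $F$
that satisfy (A1). We call $F$ \emph{regular} if it satisfies (A1) and (A2).

\begin{theorem}\label{thm.quarter}
Let $\vp$ be the Wilcoxon or the vdW score. Then $e(\vp,F)>1/4$ for every $F$ satisfying (A1), and
$\underline e(\vp)=1/4$.
\end{theorem}

\begin{theorem}\label{thm.upper}
Let $\vp$ be a score with $\int|\vp|^m<\infty$ for every $m$. Then the infimum of $e(\vp,F)$ over
symmetric regular laws is at most $1/4$.
\end{theorem}

Thus $1/4$ is the largest guarantee in the class of LM, and the Wilcoxon score attains it. The vdW
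score has the same guarantee and is fully efficient at the normal law.

\subsection{The best guarantee under $2+\delta$ moments}

To go beyond $1/4$ the score must grow faster, which costs error moments. For $0<\delta\le2$, let
$\mathcal S_\delta$ be the set of scores with $\int|\vp|^{2+4/\delta}<\infty$. By H\"older's
inequality and its converse, these are the scores for which $\int(F^{-1}\vp)^2$ is finite whenever
$\E|\ep|^{2+\delta}<\infty$. Let $-\zeta=-1.01879\ldots$ be the largest zero of the derivative of
the Airy function $\Ai$, and put
\[
c_*=3^{1/3}\zeta^2\approx1.497,\qquad
\vp_\gamma(u)=\Phi^{-1}(u)\exp\big[\gamma\{\Phi^{-1}(u)\}^2/2\big].
\]
The score $\vp_0$ is the vdW score, and $\vp_\gamma$ satisfies (A3) for $0\le\gamma<1/8$.

\begin{theorem}\label{thm.delta}
As $\delta\to0$,
\[
\sup_{\vp\in\mathcal S_\delta}\underline e(\vp)=\tfrac14\big\{1+c_*\delta^{2/3}+o(\delta^{2/3})\big\}.
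\]
The scores $\vp_\gamma\in\mathcal S_\delta$ with $\gamma=\delta/(4+3\delta)$ attain this expansion.
The expansion is the same if the guarantee is taken over symmetric regular laws only.
\end{theorem}

Under the laws that attain the expansion, most errors are close to zero and the others have nearly
the same absolute value. The fluctuation around that value has a survival function proportional to
$\Ai^2$.

\subsection{Dependence on the kurtosis}

The same analysis shows that the vdW score approaches its worst case only at a logarithmic rate.

\begin{theorem}\label{thm.kurt}
As $M\to\infty$, the infimum of $e(\Phi^{-1},F)$ over laws satisfying (A1) with $\kappa\le M$ equals
\[
\tfrac14\big\{1+(c_*+o(1))(2/\log M)^{2/3}\big\}.
\]
The same holds over symmetric regular laws with $\kappa\le M$.
\end{theorem}

\section{Examples with no positive guarantee}\label{sec.ex}

The two examples show that Theorem~\ref{thm.quarter} depends both on the choice of score and on the
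use of the sizes of the residuals.\medskip

\textbf{Example 1} (sign score). Fix $v\in(1/2,1)$. Let $\ep_0$ equal $v-1$ with probability $v$ and
$v$ otherwise, and let $\ep=\ep_0+cN$. Here $N$ is independent of $\ep_0$, bounded and centred, with
a continuous density that vanishes at its quantile of order $1/(2v)$. For small $c$ the density of
$\ep$ vanishes at the median, so $B=0$. As $c\to0$,
\[
A\to1-v,\qquad S\to v(1-v),\qquad \kappa-1\to\frac{(2v-1)^2}{v(1-v)},\qquad e\to\frac{2v-1}{4v}.
\]
Letting $v\downarrow1/2$ shows that the guarantee of the sign score is zero.\medskip

\textbf{Example 2} (ranks alone). Andrews (2012) works with the ranks of the log-squared residuals.
For such a statistic the usual efficiency formula is
$(\kappa-1)\{\int f_*(F_*^{-1})\,d\vp\}^2/{\rm Var}\,W$, where $F_*$ and $f_*$ belong to
$\log\ep^2$. If $\ep^2$ has a gamma law with shape $k\le1$, then $\kappa-1=1/k$ and
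$f_*\le1/\Gamma(k)=O(k)$. For every bounded score the formula is therefore $O(k)$ as $k\to0$, in
line with Raghavachari (1965).

\section{Conclusion}\label{sec.con}

For the scale-free GARCH parameters, the Wilcoxon and vdW estimators of LM can need almost four
times as many observations as the QMLE, and under regular error laws they never need more. No fixed
monotone score with all moments improves this factor. Allowing every monotone score that is
compatible with $2+\delta$ error moments improves it by an amount of exact order $\delta^{2/3}$. We
have not determined the best guarantee for a fixed $\delta$, and we have not treated the overall
scale parameter.

\appendix
\section{Proofs of Theorems \ref{thm.quarter}--\ref{thm.kurt}}\label{app.A}

Three facts are used repeatedly. Below, $Z$ is standard normal.\medskip

Fact 1. The normal hazard $\lambda=\phi/(1-\Phi)$ is convex and $0<\dot\lambda<1$ (Sampford, 1953).
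Hence
\begin{equation}\label{cheeger}
\frac{\phi(z_u)}{u(1-u)}=\lambda(z_u)+\lambda(-z_u)\ge2\lambda(0)=\sqrt{8/\pi}.
\end{equation}
Since $\log\lambda$ has second derivative $\dot\lambda-1<0$, the function
$\phi^2(z_u)/\{u(1-u)\}=\lambda(z_u)\lambda(-z_u)$ increases on $(0,1/2]$. Expanding
$\E(Z-z)_+^3\ge0$ and $\E(Z-z)_+^2\ge0$ gives
\begin{equation}\label{mills}
z<\frac{z(z^2+3)}{z^2+2}\le\lambda(z)\le z+\frac1z,\qquad z>0 .
\end{equation}

Fact 2. The function $y=\Ai$ solves $\ddot y=xy$ and decreases to zero on $[-\zeta,\infty)$. Let
$X_*\ge-\zeta$ have survival function $\Ai^2(x)/\Ai^2(-\zeta)$. Its hazard $\Lambda=-2\dot y/y$
satisfies $\Lambda(-\zeta)=0$, $\Lambda(x)\sim2\sqrt x$ as $x\to\infty$, and
$2\dot\Lambda=\Lambda^2-4x$. Therefore
\begin{equation}\label{riccati}
2\Lambda(x)-\int_{-\zeta}^x\Lambda^2+2x^2=2\zeta^2,\qquad x\ge-\zeta .
\end{equation}
The functions $y^2$, $3xy^2$ and $\dot y^2+xy^2$ are the derivatives of $xy^2-\dot y^2$,
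$x^2y^2-x\dot y^2+y\dot y$ and $y\dot y$. It follows that
\begin{equation}\label{airymom}
\E X_*=0,\qquad \E X_*^2=\zeta^2/3,\qquad \E\Lambda(X_*)=4\zeta^2/3 .
\end{equation}

Fact 3. For $j=1,3$ and $\int\psi^4<\infty$, Fubini's theorem gives
\[
\Cov(\ep^j,\psi(U))=\int jx^{j-1}\,\Cov(\psi(U),\one\{U>F(x)\})\,dx .
\]
Call a score odd if $\vp(1-u)=-\vp(u)$. For an odd score, $I(u)=\int_u^1\vp$ is concave, positive on
$(0,1)$ and symmetric about $1/2$, and $A=\int I(F(x))\,dx$. The Wilcoxon score has $I(u)=u(1-u)$.
The vdW score has $I(u)=\phi(z_u)=1/\dot\vp(u)$.\medskip

\textbf{Normalization.} For all lower bounds we assume (A1) and $B<\infty$, and we rescale $\ep$ so
that
\[
\E\ep^2=\E\ep^4=r:=1/\kappa .
\]
Put $\tau=(\kappa-1)^{1/2}$, $a=A/r$, $b=B/r$ and $s=S/r$. Then
\begin{equation}\label{Delta}
4e=\frac{(1-r)(a+b)^2}{s-ra^2}=1+\frac{\Delta}{s-ra^2},\qquad \Delta:=a^2+(1-r)(2ab+b^2)-s .
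\end{equation}
The variable $V=\ep^2/r$ has $\E V=1$ and $\E V^2=\kappa$, and $s=\E(VW^2)$. By the Cauchy--Schwarz
inequality, for every $c$,
\begin{equation}\label{sbound}
s\le\E W^2+\tau\{{\rm Var}(W^2)\}^{1/2},\qquad s\le c+\{\E(W^2-c)_+^2/r\}^{1/2}.
\end{equation}

\textbf{Idea of the proofs.} The Bickel--Lehmann bound is H\"older's inequality, which is nearly
sharp only when $|\ep|$ is concentrated near zero and one other value. Concentration near a non-zero
value makes the density term $B$ large. Lemmas \ref{lem.ab}--\ref{lem.pos} show that this gain
always outweighs the loss caused by the variation of $W$ and by asymmetry. For large $\kappa$, the
balance between the slack in H\"older's inequality and the term $B$ leads to the Airy equation.
Lemmas \ref{lem.ex} and \ref{lem.airy} give the two sides of that balance.\medskip

In the first lemma, part (ii) adapts the parabola of Hodges and Lehmann (1956), and part (iii) is a
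scale version of the argument of Gastwirth and Wolff (1968).

\begin{lemma}\label{lem.ab}
(i) $a^2\ge1/(1+3r)$ for the Wilcoxon score, and $a^2\ge8/\{\pi(1+3r)\}$ for the vdW score.

(ii) For the Wilcoxon score, $b\ge1.2\,r$, and $b\ge0.41(1-r)^{-1/2}$ if $\tau\le1$. For the vdW
score, $b\ge0.73(1-r)^{-1/2}$ if $\tau\le1/3$.

(iii) For the vdW score, $b\sqrt s\ge3$.
\end{lemma}

\begin{proof}
(i) Let $D$ be the difference of two independent copies of $\ep$. Then $\E|D|=2\int F(1-F)$,
$\E D^2=2r$ and $\E D^4=2r+6r^2$. H\"older's inequality $(\E|D|)^2\E D^4\ge(\E D^2)^3$ gives
$\int F(1-F)\ge r(1+3r)^{-1/2}$. Now use Fact~3 and \eqref{cheeger}.

(ii) For $0\le x_1<x_2$, let $k(x)=\{(x^2-x_1^2)(x_2^2-x^2)\}_+$. Direct integration gives
\[
Q:=\int_{\mathbb R}\frac{k^2(x)}{x^2}\,dx=\frac{16}{105}(x_2-x_1)^5(x_1^2+5x_1x_2+x_2^2).
\]
Since $B=\int x^2f^2\dot\vp(F)\,dx$, the Cauchy--Schwarz inequality gives
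\begin{equation}\label{HL}
B\ge\big[\E\{k(\ep)\dot\vp(U)^{1/2}\}\big]^2/Q .
\end{equation}
Write $L=\{\E k(\ep)\}^2/Q$. We bound $\E k(\ep)$ from below by removing the positive part. The
choice $x_1=0$, $x_2^2=7/3$ gives $\E k(\ep)\ge4r/3$ and $L\ge0.6\,r^2$. For $\tau\le1$, the choice
$x_1=\sqrt r(1-\tau)$, $x_2=\sqrt r(1+\tau)$ gives
\[
\E k(\ep)\ge r^2\tau^2(3-\tau^2),\qquad \max k=4r^2\tau^2,\qquad
L\ge\frac{105(3-\tau^2)^2}{512(7-3\tau^2)}\cdot\frac r{\sqrt{1-r}} .
\]
The first factor in the last bound decreases on $[0,1]$. It exceeds $0.205$ at $\tau=1$ and $0.2567$
at $\tau=1/3$. For the Wilcoxon score, \eqref{HL} reads $B\ge2L$, and both claims follow.

For the vdW score, $W^2\ge\frac\pi2(2U-1)^2$, so
\[
\dot\vp(U)^{1/2}=(2\pi)^{1/4}e^{W^2/4}\ge(2\pi)^{1/4}\{1+\tfrac\pi8(2U-1)^2\}.
\]
Use the second choice of $k$ with $\tau\le1/3$, so that $v:=\E k(\ep)/\max k\ge13/18$. As $|2U-1|$
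is uniform,
\[
\E\{k(\ep)(2U-1)^2\}\ge\max k\int_0^vu^2du=v^2\,\E k(\ep)/3 .
\]
Hence $B\ge\sqrt{2\pi}\,(1.068)^2L\ge0.73\,r(1-r)^{-1/2}$.

(iii) Here $B=\int x^2f^2/I(F)$. By Fact~3 and two uses of the Cauchy--Schwarz inequality,
\[
r^2=\Big(\int x^2f\Big)^2\le B\int x^2I(F)\,dx=\tfrac13B\,\E(\ep^3W)\le\tfrac13B\sqrt{Sr}
=\tfrac13r^2b\sqrt s.\qedhere
\]
\end{proof}

Part (i) is too weak when $\kappa$ is large. The next lemma replaces it and needs no symmetry of $F$.

\begin{lemma}\label{lem.clip}
For every odd score and every $d>0$,
\[
\E\min(|\ep|,d\ep^2)\le\sup_{0<u\le1/2}\min\Big\{\Big(1+\frac{d^2r}4\Big)\frac{Au}{I(u)},\
\frac{dA^2u(1-u)}{I^2(u)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g(x)=\max\{-1,\min(1,dx)\}$ and $\Gamma(v)=\Cov(g(\ep),\one\{U>v\})$. Because $\E\ep=0$, Fact~3
shows that the left side equals
\[
\Cov(\ep,g(\ep))=\int\Gamma(F(x))\,dx\le A\sup_{0<v<1}\Gamma(v)/I(v).
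\]
We bound $\Gamma$ in two ways. First,
$|\E g(\ep)|=|\E\{g(\ep)-d\ep\}|\le\E(d|\ep|-1)_+\le d^2r/4$. Hence
$\Gamma(v)\le(1+d^2r/4)\min(v,1-v)$. Second, $x\mapsto dx-g(x)$ is non-decreasing, so
\[
\frac{\Gamma(v)}d\le\Cov(\ep,\one\{U>v\})=\int\{\min(F,v)-vF\}\le\frac{v(1-v)}{I(v)}\int I(F)
=\frac{Av(1-v)}{I(v)} .
\]
The last inequality holds because the concave function $I$ lies above the tent on $[0,1]$ with
vertex $(v,I(v))$. The symmetry of $I$ completes the proof.
\end{proof}

\begin{lemma}\label{lem.pos}
For the Wilcoxon and vdW scores and every $M<\infty$, $\Delta$ is bounded below by a positive
constant over all laws with $\kappa\le M$.
\end{lemma}

\begin{proof}
Write $y=\sqrt{1-r}$, so that $\tau=y/\sqrt r$. Lemma~\ref{lem.ab} and \eqref{sbound} are used
throughout.

\emph{Wilcoxon score, $r\ge1/2$.} Here $a\ge1/2$, $b\ge0.41/y$ and
$s\le1/3+\tau\sqrt{4/45}\le1/3+0.422y$. So
\[
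\Delta\ge\tfrac14+0.41y+0.168-\tfrac13-0.422y>0.07 .
\]

\emph{Wilcoxon score, $r\le1/2$.} Take $c=(1-4r/3)^2$ in \eqref{sbound}. Since $|W|$ is uniform,
bounding $w^2-c$ by its chord on $[\sqrt c,1]$ gives $\E(W^2-c)_+^2\le\frac49r(1-c)^2$. Thus
\[
s\le1-\tfrac13(1-c)=1-\tfrac89r+\tfrac{16}{27}r^2 .
\]
The number $a_0=(1+3r)^{-1/2}$ satisfies $a_0^2=1-3ra_0^2$ and, by convexity, $a_0\le1-r/2$. From
$a\ge a_0$ and $b\ge1.2r$,
\begin{align*}
\Delta/r&\ge-a_0\{3a_0-2.4(1-r)\}+1.44r(1-r)+\tfrac89-\tfrac{16}{27}r\\
&\ge-(1-r/2)(0.6+0.9r)+0.72r+\tfrac89-\tfrac{16}{27}r\ \ge\ 0.288-0.473r>0.05 .
\end{align*}

\emph{vdW score, $\tau\le1/3$.} Here $y<0.32$, $a^2\ge2/\pi$, $b\ge0.73/y$ and
$s\le1+\sqrt2\,\tau\le1+1.5y$. So
\[
\Delta\ge0.63+1.15y+0.53-1-1.5y>0.04 .
\]

\emph{vdW score, $1/3\le\tau\le5/\sqrt2$.} Put $x=1+\sqrt2\,\tau\in[1.47,6]$. Then $s\le x$,
$b\ge3/\sqrt x$ and $(1-r)^{-1}=1+2(x-1)^{-2}$. If $a\ge a_1>0$, then
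\[
\frac{x\Delta}{1-r}\ge P(x):=6a_1\sqrt x+9-x(x-a_1^2)\Big\{1+\frac2{(x-1)^2}\Big\}.
\]
By Lemma~\ref{lem.ab}(i) we may take $a_1=0.8$ for $x\le4.2$, because $r\le0.9$. We may take
$a_1=1.3$ for $x\ge4.2$, because then $r\le1/6.12$. The subtracted term has second derivative
\[
2+\frac{4(2-a_1^2)}{(x-1)^3}+\frac{12(1-a_1^2)}{(x-1)^4},
\]
which is positive in both cases. So $P$ is concave on each interval, and only the endpoints need
checking. For $a_1=0.8$ we have $P(1.47)>2.5$ and $P(4.2)>0.9$. For $a_1=1.3$ we have $P(4.2)>12$
and $P(6)>0.17$. Hence $\Delta>0.002$.

\emph{vdW score, $\tau\ge5/\sqrt2$.} Now $r\le2/27$. Let $u_0=3r/2\le1/9$ and $z=z_{u_0}>1.2$, so
that $I(u_0)=u_0\lambda(z)$. For $v\ge0$,
\begin{equation}\label{quartic}
v-\tfrac32v^2+\tfrac12v^4=\tfrac12v(v-1)^2(v+2)\ge0 .
\end{equation}
Thus the left side of Lemma~\ref{lem.clip} with $d=3/2$ is at least
$\E(\frac32\ep^2-\frac12\ep^4)=r$. On the right side, the first term increases with $u$ by concavity
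of $I$, and the second decreases by Fact~1. Evaluating both at $u_0$ gives
\[
1\le\max\Big\{\Big(1+\frac{9r}{16}\Big)\frac a{\lambda(z)},\ \frac{a^2}{\lambda^2(z)}\Big\},
\qquad\text{so that}\qquad a\ge\frac{\lambda(z)}{1+9r/16}.
\]
Since $\lambda(v)>v$, the conditional law of $(Z^2-z^2)/2$ given $|Z|>z$ is stochastically smaller
than the standard exponential. Hence $\E(Z^2-z^2)_+^2\le16u_0=24r$. This gives $s\le w^2:=z^2+5$ and
$b\ge3/w$. Consequently
\begin{equation}\label{case3}
\Delta\ge\{a+(1-r)b\}^2-s\ge\Big\{\frac{\lambda(z)}{1+9r/16}+\frac{3(1-r)}w\Big\}^2-w^2 .
\end{equation}
The right side is continuous in $r\in(0,2/27]$, so it remains to show that it is positive. This is
equivalent to
\[
w\lambda(z)>(1+9r/16)(z^2+2+3r).
\]
As $\frac9{16}rz^2\le\frac38z\phi(z)<0.091$ and $r\le2/27$, the right side here is below $z^2+2.41$.
With $x=z^2>1.44$, \eqref{mills} gives
\[
w^2\lambda^2(z)\ge\frac{x(x+5)(x+3)^2}{(x+2)^2}=x^2+5x+6+\frac{2x^3+9x^2+x-24}{(x+2)^2}
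>x^2+5x+6>(x+2.41)^2.\qedhere
\]
\end{proof}

We turn to the unfavourable laws. For $0<\ell<1/2$, let $Y=1+\ell X_*$, with survival function $H$
and density $h$. Let $N$ have a smooth symmetric density that is positive exactly on $(-1,1)$. For
$0<\nu<1/2$ and $0<c<1-\ell\zeta$, let $G_{\nu,c}$ be the mixture of the laws of $Y$, $-Y$ and $cN$
with weights $\nu$, $\nu$ and $1-2\nu$. By Fact~2 it is symmetric and regular. The device of placing
most of the mass near zero comes from Bickel and Lehmann (1976).

For any score, let $K(u)=\{\vp(1-u)-\vp(u)\}/2$ on $(0,1/2)$, and let $\mu=-dK$. The function $K$ is
non-negative, non-increasing, and positive near zero. With $\chi(v)=\{H^{-1}(v)\}^2h(H^{-1}(v))$,
put
\[
\Psi=\frac{(\E Y)^2\E Y^4}{(\E Y^2)^3},\qquad
C_\gamma=\int_0^1\frac{\chi(v)}{v^{1+\gamma}}\,dv,\qquad
\rho_\nu=\frac1{K(\nu)\,\E Y}\int_{(0,\nu)}\chi(u/\nu)\,\mu(du).
\]

\begin{lemma}\label{lem.ex}
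(i) If $K(\nu)>0$, then $\limsup_{c\to0}4e(\vp,G_{\nu,c})\le\Psi(1+\rho_\nu)^2/(1-2\nu)$.

(ii) If $0<\gamma<1$ and $\int_0^{1/2}u^{\gamma-1}K(u)\,du<\infty$, then there are arbitrarily small
$\nu$ with $\rho_\nu\le\gamma C_\gamma/\E Y$.

(iii) For the vdW score, $\rho_\nu\le z_\nu^{-2}C_0/\E Y$ for all $\nu<1/2$.
\end{lemma}

\begin{proof}
(i) The component $cN$ occupies the quantile levels $[\nu,1-\nu]$, on which $\vp$ is bounded. It
therefore contributes $O(c)$ to $A$ and $B$. Put $K_Y=K(\nu H(Y))$, which is a non-decreasing
function of $Y$ and is at least $K(\nu)$. As $c\to0$,
\begin{equation}\label{limits}
A\to2\nu\,\E(YK_Y),\qquad B\to2\nu\int_{(0,\nu)}\chi(u/\nu)\,\mu(du),\qquad
\kappa\to\frac{\E Y^4}{2\nu(\E Y^2)^2}.
\end{equation}
So $\lim B/A\le\rho_\nu$. Also $S\ge2\nu\,\E(Y^2K_Y^2)$, because $\vp^2(u)+\vp^2(1-u)\ge2K^2(u)$.
The Cauchy--Schwarz inequality and Chebyshev's association inequality give
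\[
\frac{\E(Y^2K_Y^2)}{\E Y^2}\ge\Big\{\frac{\E(Y^2K_Y)}{\E Y^2}\Big\}^2\ge\Big\{\frac{\E(YK_Y)}{\E Y}\Big\}^2 .
\]
Hence $\liminf(S/A^2-1)\ge(1-2\nu)\E Y^2/\{2\nu(\E Y)^2\}$. Substitute these bounds in \eqref{edef}.

(ii) The score may be very irregular, so we average over $\nu$. For $\nu_0<1/2$, Tonelli's theorem
and the substitution $v=u/\nu$ give
\[
\int_0^{\nu_0}\nu^{\gamma-1}\int_{(0,\nu)}\chi(u/\nu)\,\mu(du)\,d\nu
\le C_\gamma\int_{(0,\nu_0)}u^\gamma\mu(du)
\le\gamma C_\gamma\int_0^{\nu_0}\nu^{\gamma-1}K(\nu)\,d\nu<\infty .
\]
So the inner integral on the left is at most $\gamma C_\gamma K(\nu)$ for some $\nu<\nu_0$.

(iii) Here $K(\nu)=z_\nu$, and $\mu(du)=du/\phi(z_u)\le du/(uz_\nu)$ for $u<\nu$.
\end{proof}

\begin{lemma}\label{lem.airy}
Consider any sequence of pairs $(\gamma,F)$ with $0\le\gamma\to0$ and $r\to0$, and put
$\vt=\gamma+z_r^{-2}$. Then $4e(\vp_\gamma,F)\ge1+(c_*-o(1))(4\vt)^{2/3}$.
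\end{lemma}

\begin{proof}
Here $K(u)=z_u\exp(\gamma z_u^2/2)$, and
\begin{equation}\label{elast}
-\frac{u\dot K(u)}{K(u)}=\frac{z_u}{\lambda(z_u)}\,(\gamma+z_u^{-2}).
\end{equation}
This is at most $\vt$ for $u\le r$. It equals $\vt(1+o(1))$ uniformly for $u/r$ in compact subsets
of $(0,\infty)$. Put $w=K(r)$, and note that $r=o(\vt)$.

\emph{The term $s$.} For $u\le r$ we have $K(u)\le w(r/u)^\vt$. Taking $c=w^2$ in \eqref{sbound},
\begin{equation}\label{s2}
s\le w^2+w^2\Big\{2\int_0^1(v^{-2\vt}-1)^2dv\Big\}^{1/2}=w^2\{1+O(\vt)\}.
\end{equation}

\emph{The term $a$.} For $y\ge0$, let $\Pi(y)=\min(y,2y^2)-\frac32y^2+\frac12y^4$. It equals
$\frac12y^2(1+y^2)$ for $y\le1/2$ and is given by \eqref{quartic} otherwise. Thus
\begin{equation}\label{Pi}
\Pi(y)\ge\tfrac12y^2(y-1)^2\quad(y\ge0),\qquad \Pi(y)\sim\tfrac32(y-1)^2\quad(y\to1).
\end{equation}
Apply Lemma~\ref{lem.clip} with $d=2$. Its left side is $r+\E\Pi(|\ep|)$. Put $u_0=4r$ and
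$\bar a=a/K(u_0)$, and note that $I(u)\ge uK(u)$. For $u\le u_0$, the first term of the minimum is
at most $(1+r)r\bar a$.

For $u_0\le u\le1/2$ we eventually have $I^2(u)/u\ge u_0K^2(u_0)$. Indeed, where $z_u\ge2$ the
function $uK^2(u)$ increases, by \eqref{elast}. Where $z_u\le2$ we have $I(u)\ge\phi(2)$, whereas
$u_0K^2(u_0)\to0$. So for these $u$ the second term of the minimum is at most $r\bar a^2/2$.

Now $K(u_0)=w\{1-O(\vt)\}$. If $\bar a>2$, then \eqref{Delta} and \eqref{s2} give $4e\ge4-o(1)$,
which is more than we need. So we may assume $\bar a\le2$. Then $\bar a^2/2\le\bar a$, and
\begin{equation}\label{a2}
a/w\ge\{1-O(\vt)\}\{1+\E\Pi(|\ep|)/r\}.
\end{equation}

\emph{The term $b$.} Fix $\iota\in(0,1)$. Choose $R>0$ with $2\Lambda(R)\le\iota R^2$, and put
$\Lambda_R=\Lambda\one_{[-\zeta,R]}$. Considering $x<-\zeta$, $-\zeta\le x\le R$ and $x>R$
separately, \eqref{riccati} gives
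\begin{equation}\label{calib}
2\Lambda_R(x)-\int_{-\infty}^x\Lambda_R^2+(2+\iota)x^2\ge2\zeta^2,\qquad x\in\mathbb R .
\end{equation}
Define $\ell$ by $\ell^3=\frac23(2+\iota)\vt$, and let $j(y)=\ell^{-1}\Lambda_R((y-1)/\ell)$.

The function $D(u)=w\vt/\dot\vp_\gamma(u)$ is symmetric about $1/2$ and increases on $(0,1/2]$. By
\eqref{elast}, $D(u)/u\to1$ uniformly for $u/r$ in compact subsets of $(0,\infty)$. By monotonicity,
$D(u)\le u+o(r)$ uniformly in $u\le2r$. On the support of $j$, Chebyshev's inequality eventually
gives ${\rm P}(|\ep|>y)\le2r$. Integrating the inequality
$x^2f^2/D(F)\ge2|x|f\,j(|x|)-j^2(|x|)D(F)$ therefore gives
\begin{equation}\label{b2}
\frac B{w\vt}\ge\E\Big\{2|\ep|\,j(|\ep|)-\int_0^{|\ep|}j^2\Big\}-o(r/\ell).
\end{equation}

\emph{Combining the terms.} We claim that eventually, for all $y=1+\ell x\ge0$,
\begin{equation}\label{point}
2y\Lambda_R(x)-\int_{-\infty}^x\Lambda_R^2+\frac\ell\vt\Pi(y)\ge(2\zeta^2-\iota)y^2 .
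\end{equation}
Choose $R'>\zeta$ with $\frac23R'^2\ge2\zeta^2+\int\Lambda_R^2$. On $|x|\le R'$, \eqref{Pi} shows
that the left side converges uniformly to that of \eqref{calib}, while $y\to1$. On $|x|>R'$,
\eqref{Pi} gives $\ell\Pi(y)/\vt\ge\frac23x^2y^2$. This suffices, because the integral vanishes for
$x<-R'$ and $y\ge1$ for $x>R'$. The claim follows.

Put $y=|\ep|$ in \eqref{point}, take expectations and use \eqref{b2}. This gives
\[
b/w+\E\Pi(|\ep|)/r\ge\{2\zeta^2-\iota-o(1)\}\,\vt/\ell .
\]
Together with \eqref{s2} and \eqref{a2},
\[
4e\ge\frac{(1-r)(a+b)^2}s\ge1+2\{2\zeta^2-\iota-o(1)\}\Big(\frac3{4+2\iota}\Big)^{1/3}\vt^{2/3}.
\]
Let $\iota\to0$ and note that $4\zeta^2(3/4)^{1/3}=4^{2/3}c_*$.
\end{proof}

\textbf{Proof of Theorems \ref{thm.delta} and \ref{thm.kurt}.}

\begin{proof}
\emph{Upper bounds.} We have $C_\gamma=\ell^{-1}\E\{Y^2\Lambda(X_*)H(Y)^{-\gamma}\}$, and $H(Y)$ is
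uniform. By \eqref{airymom} and dominated convergence, as $\ell,\gamma\to0$,
\[
\E Y=1,\qquad \Psi=1+\zeta^2\ell^2+O(\ell^3),\qquad C_0\le C_\gamma=\{4\zeta^2/3+o(1)\}/\ell .
\]
With $\ell^3=4\gamma/3$ it follows that
\begin{equation}\label{upper}
\Psi(1+\gamma C_\gamma)^2=1+\{3\zeta^2+o(1)\}\ell^2=1+(c_*+o(1))(4\gamma)^{2/3}.
\end{equation}
This expression does not involve the score.

For Theorem~\ref{thm.delta}, take $\gamma=\delta/4$. Since $\gamma>(2+4/\delta)^{-1}$, H\"older's
inequality shows that Lemma~\ref{lem.ex}(ii) applies to every $\vp\in\mathcal S_\delta$. Let $c\to0$
and then $\nu\to0$ along the values given there. By Lemma~\ref{lem.ex}(i), the infimum of
$4e(\vp,F)$ over symmetric regular laws is at most \eqref{upper}.

For Theorem~\ref{thm.kurt}, take $\nu=1/M$ and $\gamma=z_\nu^{-2}\sim1/(2\log M)$. By
\eqref{limits}, $\kappa<M$ when $M$ is large and $c$ is small. Now apply Lemma~\ref{lem.ex}(i), (iii)
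and \eqref{upper}.

\emph{Lower bounds.} For $\gamma=\delta/(4+3\delta)$ we have $\gamma(2+4/\delta)<1$, so
$\vp_\gamma\in\mathcal S_\delta$. Suppose that the lower bound of Theorem~\ref{thm.delta} fails for
these scores. Then there are $c'<c_*$ and a sequence of pairs $(\delta,F)$ with $\delta\to0$ and
$4e(\vp_\gamma,F)\le1+c'\delta^{2/3}$.

Assume first that $\kappa$ is bounded along a subsequence. The function $\vp_\gamma-\vp_0$ is odd
and non-decreasing, so replacing $\vp_0$ by $\vp_\gamma$ does not decrease $a$ or $b$. It changes
$s$ by at most $\{\kappa\int(\vp_\gamma^2-\vp_0^2)^2\}^{1/2}=o(1)$, and $s$ stays bounded by
\eqref{sbound}. Lemma~\ref{lem.pos} and \eqref{Delta} then keep $4e-1$ above a positive constant,
which is a contradiction. Hence $r\to0$. But then Lemma~\ref{lem.airy} applies with
$4\vt\ge4\gamma\sim\delta$, which is again a contradiction.

For Theorem~\ref{thm.kurt}, repeat the argument with $\gamma=0$, using
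$z_r^2\le2\log(1/r)\le2\log M$ for $r<1/2$.
\end{proof}

\textbf{Proof of Theorems \ref{thm.quarter} and \ref{thm.upper}.}

\begin{proof}
A score with all moments belongs to every $\mathcal S_\delta$. Letting $\delta\to0$ in the upper
bound just proved gives Theorem~\ref{thm.upper}. Theorem~\ref{thm.quarter} follows from this,
Lemma~\ref{lem.pos} and \eqref{Delta}.
\end{proof}

\textbf{Proof of \eqref{tukey}.}

\begin{proof}
We follow Lemma~\ref{lem.ex} with $Y=|Z|$. For $c\le1$, the quantile function of the mixture is
dominated by $|\Phi^{-1}|$. So $A$ and $\kappa$ have the limits in \eqref{limits}, and
$S\to2\nu\,\E(Y^2K_Y^2)$. Let $f_1,f_2$ be the two weighted component densities, and let $t_1,t_2$
be their upper tails. Since $I$ increases on $(0,1/2]$, Minkowski's inequality gives
\[
\sqrt B\le\sum_{i=1}^2\Big\{2\int_0^\infty\frac{x^2f_i^2}{I(t_i)}\,dx\Big\}^{1/2}.
\]
The expression in braces is $O(c)$ for the narrow component, by scaling. For the other component it
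is the limit of $B$ in \eqref{limits}. So the proofs of Lemma~\ref{lem.ex}(i) and (iii) apply.
Finally, $\Psi=6/\pi$, and \eqref{mills} gives $C_0=\E\{Y^2\lambda(Y)\}\le\E(Y^3+Y)=3\,\E Y$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app.B}

The argument is the expansion of Chernoff and Savage (1958), applied to residuals. Write $O^*(x_n)$
for a quantity that is $O_{\rm P}(n^\iota x_n)$ for every $\iota>0$, uniformly in the indices shown.

Let $\eta_t=\ep_t/A$ have distribution function $G$ and density $g$. Put $U_t=G(\eta_t)$,
$T_t=U_t(1-U_t)$ and $\rho=B/A=\E\{\eta_t^2g(\eta_t)\dot\vp(U_t)\}$. At $\bth_{0\vp}$, put
$\bs w_t=\dot{\bs v}_t/v_t$, $\bs m=\E\bs w_t$ and $\bs J=\E\bs w_t\bs w_t'$. The matrix $\bs J$ is
non-singular under (A4).

Let $\mathbb U_n$ be the uniform empirical process of the $U_t$. We use the following standard
properties (Shorack and Wellner, 1986). First, $\mathbb U_n(u)\{u(1-u)\}^{-1/2}=O^*(1)$ and
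$1/T_t=O^*(n)$. Second, the increments of $\mathbb U_n$ over intervals of length $O^*(n^{-1/2})$ are
$O^*(n^{-1/4})$. Third, $\mathbb U_n(u)\{u(1-u)\}^{-2/5}$ is asymptotically tight in the supremum
norm.

Fix a bounded non-random sequence $\bs b_n$, and evaluate all hatted quantities at
$\bth_{0\vp}+n^{-1/2}\bs b_n$. The residuals are $\eta_te^{-d_t}$, where $d_t$ and
$\hat{\bs w}_t=\dot{\hat{\bs v}}_t/\hat v_t$ depend only on the past. By Berkes et al.\ (2003), the
local suprema of $|\dot{\bs v}_t/v_t|$ and $|\ddot{\bs v}_t/v_t|$ have all moments, and
$v_t-\hat v_t$ and its gradient decay geometrically, uniformly in $\bth$. Hence
$\max_t|d_t|=O_{\rm P}(1)$ and $|\bs w_t|+|\hat{\bs w}_t|=O^*(1)$. Moreover, for $t>n_0:=\log^2n$,
\begin{equation}\label{dt}
d_t=\tfrac12n^{-1/2}\bs w_t'\bs b_n+O^*(n^{-1}),\qquad \hat{\bs w}_t=\bs w_t+O^*(n^{-1/2}).
\end{equation}
The terms with $t\le n_0$ contribute $O^*(n^{-3/8})$ to the central sequence, and they move each
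other rank by at most $n_0$. From now on $t>n_0$, and $\hat U_t=\hat R_{nt}/(n+1)$.

\emph{A bound for the tails.} Let $d=\max_{t>n_0}|d_t|$. Up to $O(n_0/n)$, $\hat U_t$ lies between
the values of the empirical distribution function of the $\eta_j$ at $\eta_te^{\pm2d}$. By (A2),
$G(\eta_te^{\pm2d})-U_t=T_t\,O^*(n^{-1/2})$. The first property of $\mathbb U_n$ then gives
$\hat U_t-U_t=T_t^{1/2}O^*(n^{-1/2})$. As $\hat U_t(1-\hat U_t)\ge1/(4n)$, this also gives
$T_t/\{\hat U_t(1-\hat U_t)\}=O^*(1)$. By (A3),
\begin{equation}\label{tail}
\vp(\hat U_t)-\vp(U_t)=T_t^{-5/8}\,O^*(n^{-1/2}).
\end{equation}

\emph{Expansion of the ranks.} For fixed $x$, the variables
\[
\one\{\eta_j\le xe^{d_j}\}-\one\{\eta_j\le x\}-G(xe^{d_j})+G(x)
\]
are martingale differences bounded by $2$. Their conditional variances sum to at most
$C\sum_j|d_j|=O^*(n^{1/2})$. By Freedman (1975), the probability that such a sum exceeds $y$ in
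absolute value while the variances sum to at most $v$ is at most $2\exp\{-y^2/(2v+4y)\}$. A grid of
mesh $n^{-2}$ on $[-n,n]$ and monotonicity show that the sum is $O^*(n^{1/4})$ uniformly in $x$.

By (A2), $G(xe^{d_j})-G(x)=xg(x)d_j+O(d_j^2)$, and $xg(x)$ is Lipschitz in $\log|x|$ on each
half-line. Put $x=\eta_te^{-d_t}$ and use \eqref{dt} and the second property of $\mathbb U_n$. With
$\bar{\bs w}=n^{-1}\sum_j\bs w_j$,
\[
\hat U_t-U_t=n^{-1/2}L_t+O^*(n^{-3/4}),\qquad
L_t:=\mathbb U_n(U_t)-\tfrac12\eta_tg(\eta_t)(\bs w_t-\bar{\bs w})'\bs b_n .
\]
If $T_t\ge n^{-1/10}$, Taylor's formula gives
$\vp(\hat U_t)-\vp(U_t)=n^{-1/2}\dot\vp(U_t)L_t+O^*(n^{-5/8})$. For the other $t$, both
$\vp(\hat U_t)-\vp(U_t)$ and $n^{-1/2}\dot\vp(U_t)L_t$ obey the bound \eqref{tail}, and H\"older's
inequality gives $\E[|\eta_t|T_t^{-5/8}\one\{T_t<n^{-1/10}\}]=O(n^{-1/80})$. Hence
\begin{equation}\label{rankpart}
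n^{-1/2}\sum_t\hat{\bs w}_t\eta_te^{-d_t}\{\vp(\hat U_t)-\vp(U_t)\}
=n^{-1}\sum_t\bs w_t\eta_t\dot\vp(U_t)L_t+o_{\rm P}(1).
\end{equation}

The variable $|\eta_t|\dot\vp(U_t)T_t^{2/5}$ is integrable, because $9/8-2/5<3/4$. Also
$\bs w_t-\bs m$ is centred and independent of $\eta_t$. The ergodic theorem, applied to a finite net
supplied by the third property of $\mathbb U_n$, gives
\[
n^{-1}\sum_t(\bs w_t-\bs m)\eta_t\dot\vp(U_t)\mathbb U_n(U_t)=o_{\rm P}(1).
\]
So \eqref{rankpart} equals $-\frac12\rho\bs J\bs b_n+\bs m\,O_{\rm P}(1)+o_{\rm P}(1)$, where the
$O_{\rm P}(1)$ factor is a scalar.

\emph{The estimator.} Let $\bs N_n=n^{-1/2}\sum_t\bs w_t\{1-\eta_t\vp(U_t)\}$. Replacing $\bs w_t$
by $\hat{\bs w}_t$ in this sum adds a martingale whose predictable variation tends to zero in
probability. By \eqref{dt} and $\E\{\eta_t\vp(U_t)\}=1$, the factor $e^{-d_t}$ adds
$\frac12\bs J\bs b_n+o_{\rm P}(1)$. Subtracting \eqref{rankpart},
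\[
\hat{\bs R}_n(\bth_{0\vp}+n^{-1/2}\bs b_n)
=\bs N_n+\tfrac12(1+\rho)\bs J\bs b_n+\bs m\,O_{\rm P}(1)+o_{\rm P}(1).
\]
With probability close to one, $\bar\bth_n$ takes a bounded number of values. We may therefore
substitute $\bs b_n=\sqrt n(\bar\bth_n-\bth_{0\vp})$, which gives
\[
\sqrt n(\hat\bth_{n\vp}-\bth_{0\vp})
=-\frac2{1+\rho}\bs J^{-1}\bs N_n+\bs J^{-1}\bs m\,O_{\rm P}(1)+o_{\rm P}(1).
\]
Let $\bth^s$ be $\bth_{0\vp}$ with its $\beta$ components set to zero. Since $v_t$ is homogeneous of
degree one in $(\omega,\alpha_1,\dots,\alpha_p)$, we have $\bs w_t'\bth^s=1$, and so
$\bs J^{-1}\bs m=\bth^s$. Since $\bxi$ is homogeneous of degree zero in the same variables,
$\dot\bxi(\bth_{0\vp})\bth^s=\bs0$. The same two facts show that $\dot\bxi\bs J^{-1}\dot\bxi'$ takes
the value $\bs\Sigma$ at $\bth_{0\vp}$ as well as at $\bth_0$.

By the martingale central limit theorem, $\bs N_n$ is asymptotically $N(\bs0,(S/A^2-1)\bs J)$. The
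delta method now gives the covariance $4(S-A^2)(A+B)^{-2}\bs\Sigma$, as claimed.\qed

\end{document}
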